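# High-dimensional limit of one-pass SGD on a sliding window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the high-dimensional limit of one-pass stochastic gradient descent (SGD) on least squares when the samples are the consecutive length-$d$ windows of one stationary signal. This is the LMS adaptive filter, without the "independence assumption" of its classical theory. The signal has unit variance and summable cumulants, the stepsize is $\gamma/d$ for any $0<\gamma<2$, and the number of steps is proportional to $d$. The initial error may not concentrate at a single frequency or at the ends of the window.

The limit is not homogenized SGD. The frequencies decouple, and each follows one universal learning curve, evaluated at an explicit complex stepsize. We give this curve as the analytic continuation of a series of polytope volumes, and we prove that it decays exponentially. As a corollary, take a first-order moving-average signal with condition number $\kappa$, noiseless labels and isotropic initial error. At a tuned stepsize the limiting risk decays at rate at least of order $\kappa^{-1/2}$, whereas independent windows give at most order $\kappa^{-1}$.

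## 1. Introduction

One-pass SGD on least squares has been used since Widrow and Hoff [WH60] under the name *least mean squares* (LMS). In echo cancellation, equalization and system identification, its samples are the consecutive windows of a single signal, and the window length $d$ can be in the thousands. Consecutive samples then share all but one of their entries. The classical learning curves, such as those of [FW85], are nevertheless derived for independent samples.

For independent samples, Collins-Woodfin and Paquette [CP23] identified the limit with stepsize $\gamma/d$ and order $d$ steps. Quadratic statistics follow a diffusion, *homogenized SGD*, and the risk solves a Volterra equation. A sliding window stays correlated for $d$ steps, which is the time the algorithm needs to learn, so its dependence cannot be averaged away in this regime. In this article we find the limit for the sliding window.

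**SGD on a sliding window.** Let $(u_k)_{k\in\mathbb Z}$ be a real signal and $(w_k)$ a noise sequence. For a ground truth $\tilde{\mathbf x}\in\mathbb R^d$, set
$$
\mathbf a_k=(u_k,\dots,u_{k-d+1}),\qquad b_k=\mathbf a_k\cdot\tilde{\mathbf x}+w_k,\qquad
\mathbf x_k=\mathbf x_{k-1}-\tfrac{\gamma}{d}\,\mathbf a_k(\mathbf a_k\cdot\mathbf x_{k-1}-b_k).
$$
The error is $\mathbf v_k=\mathbf x_k-\tilde{\mathbf x}$. Coordinates, called *taps*, are numbered $0,\dots,d-1$, and vectors are extended by zero to $\mathbb Z$. We write $\hat{\mathbf v}(\omega)=\sum_j\mathbf v(j)e^{\mathrm ij\omega}$, and $d\omega$ denotes the uniform probability measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. The population risk is $\mathscr P(\mathbf x)=\frac12\mathbb E(\mathbf a_0\cdot\mathbf x-b_0)^2$.

**Data and stepsize assumptions.** The laws of $u$ and $w$ do not depend on $d$.

**Assumption 1.1.** The signal $u$ is strictly stationary, with mean $0$, variance $1$ and finite moments. For every $m\ge2$,
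$$\sum_{j_2,\dots,j_m}|\operatorname{cum}(u_0,u_{j_2},\dots,u_{j_m})|<\infty .$$

This is Brillinger's mixing condition [Br81]. It covers Gaussian signals with summable covariance, and $\ell^1$ filters of iid variables with finite moments. With $c_j=\mathbb E u_0u_j$, the spectral density and its one-sided part are
$$
S(\omega)=\sum_{j\in\mathbb Z}c_je^{\mathrm ij\omega},\qquad S_+(\omega)=\sum_{j\ge1}c_je^{\mathrm ij\omega},\qquad S=1+2\operatorname{Re}S_+ .
$$

**Assumption 1.2.** The noise $w$ is independent of $u$, strictly stationary and centered, with summable cumulants of orders two and four. Its variance is $\eta^2\ge 0$ and its spectral density is $S_w$.

It follows that $\mathscr P(\mathbf x_k)=\frac12\eta^2+\frac12\int S|\hat{\mathbf v}_k|^2d\omega$.

**Assumption 1.3.** The initial error $\mathbf v=\mathbf v_0$ is deterministic, with $\|\mathbf v\|\le1$ and $\sup_\omega|\hat{\mathbf v}(\omega)|^2=o(d)$. There is a finite measure $\mu$ on $(0,1)\times\mathbb T$ such that, for all $\varphi\in C[0,1]$ and $\ell\in\mathbb Z$,
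$$
\sum_j\varphi(j/d)\,\mathbf v(j)\mathbf v(j+\ell)\longrightarrow\int\varphi(\lambda)e^{\mathrm i\ell\omega}\,\mu(d\lambda,d\omega).
$$

Thus $\mu$ records where the initial error lies in the window and in frequency. Uniformly random unit vectors almost surely satisfy the assumption with $\mu=d\lambda\,d\omega$, and we call this case *isotropic*. A fixed unit impulse response $\mathbf h$, delayed by $\lfloor\lambda_0d\rfloor$ taps with $0<\lambda_0<1$, gives $\mu=\delta_{\lambda_0}\otimes|\hat{\mathbf h}|^2d\omega$.

**Assumption 1.4.** The stepsize parameter $\gamma\in(0,2)$ is fixed.

The value $2$ is the stability threshold. If $\gamma>2$ and $w=0$, then with probability tending to one none of the first $O(d)$ steps reduces $\|\mathbf v_k\|$, because $\|\mathbf a_k\|^2/d\to1$ uniformly (see Section 2).

**The universal curve.** For a permutation $\sigma$ of $\{1,\dots,r\}$, a position $\lambda\in(0,1)$ and $y\in\mathbb R^r$, define
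$$
\lambda_s=\lambda+\sum_{h\le s}(y_{\sigma(h)}-y_h),\qquad t_s=\lambda_s+y_s,\qquad 1\le s\le r. \tag{1.1}
$$
These will be rescaled taps and times. Call an index $s<r$ a *tie* if $\sigma(s+1)=s$. This happens exactly when $t_{s+1}=t_s$ for all $y$. For $p,q\ge0$ and $r=p+q+1$, put
$$
V_{p,q}(t,\lambda)=\sum_{\sigma\text{ without ties}}\operatorname{Vol}\Big\{y:\ 0<\lambda_s<1,\ 0<t_s<t\ \ \forall s,\quad t_1<\dots<t_{p+1}>\dots>t_r\Big\},
$$
$$
\mathcal F(z,z';t,\lambda)=1-(z+z'-zz')\sum_{p,q\ge0}(-z)^p(-z')^q\,V_{p,q}(t,\lambda). \tag{1.2}
$$

Let $\mathbb D=\{z\in\mathbb C:|1-z|<1\}=\{\operatorname{Re}(1/z)>\frac12\}$. The signal enters the limit only through the *effective stepsize*
$$
z_\gamma(\omega)=\frac{\gamma S(\omega)}{1+\gamma S_+(\omega)}. \tag{1.3}
$$
For every $\gamma\in\mathbb D$ we have $\operatorname{Re}(1/\gamma+S_+)>S/2$. Hence $z_\gamma(\omega)\in\mathbb D$ where $S(\omega)>0$, and $z_\gamma(\omega)=0$ elsewhere.

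**Theorem 1.5.** *(a) For $t\ge0$ and $\lambda\in(0,1)$, the series (1.2) converges near $(0,0)$ and continues analytically to $\mathbb D^2$, where $|\mathcal F|\le1$. For $z\in\mathbb D\cup\{0\}$ write*
$$F(z,t,\lambda)=\mathcal F(z,\bar z;t,\lambda)\in[0,1],\qquad \Phi(z,t)=\int_0^1F(z,t,\lambda)\,d\lambda .$$

*(b) Under Assumptions 1.1–1.4, let $d\to\infty$ with $n/d\to t$. Then for every $f\in C(\mathbb T)$, in probability,*
$$
\int f\,|\hat{\mathbf v}_n|^2d\omega\longrightarrow\int f(\omega)\,F(z_\gamma(\omega),t,\lambda)\,\mu(d\lambda,d\omega)+\frac{\gamma}{2-\gamma}\int f(\omega)\,S_w(\omega)\big(1-\Phi(z_\gamma(\omega),t)\big)\,d\omega. \tag{1.4}
$$

**Explicit risk curves.** Taking $f=S$ gives the limit $\Psi(t)$ of $\mathscr P(\mathbf x_n)$. Taking $f=1$ gives the limit of $\|\mathbf x_n-\tilde{\mathbf x}\|^2$. The speed of the universal curve is governed by
$$
\varepsilon(z)=1-|1-z|^2,\qquad\text{for which}\qquad\varepsilon(z_\gamma(\omega))=\frac{\gamma(2-\gamma)\,S(\omega)}{|1+\gamma S_+(\omega)|^2}. \tag{1.5}
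$$

**Theorem 1.6.** *There are absolute constants $c,C>0$ such that the following hold for $z\in\mathbb D$, $t\ge0$ and $\lambda\in(0,1)$, with $\varepsilon=\varepsilon(z)$.*

1. *$F(z,t,\lambda)\le e^{1-c\varepsilon t}$ and $\Phi(z,t)\ge(1-\varepsilon)^t$.*
2. *If $|z|\le c$, then $\big|e^{2t\operatorname{Re}z}F(z,t,\lambda)-1\big|\le e^{C|z|^2(t+1)}-1$.*
3. *As $t\to0$, $\ \Phi(z,t)=e^{-\varepsilon t}-\frac16\varepsilon^3t^3+O(t^4)$.*

*Moreover, if the $u_k$ are independent uniform signs and $w=0$, then for every $d$, $n$, deterministic $\mathbf v_0$ and $\gamma\in(0,2)$,*
$$
\mathbb E\|\mathbf v_n\|^2\le e^{1-c\gamma(2-\gamma)n/d}\,\|\mathbf v_0\|^2. \tag{1.6}
$$

By part 1 and dominated convergence,
$$\lim_{t\to\infty}\Psi(t)=\frac{\eta^2}{2}+\frac{\gamma}{2(2-\gamma)}\int S\,S_w\,d\omega .$$

**Comparison to the independent case.** For white noise the last value is $\eta^2/(2-\gamma)$, as it is for independent samples. Part 2 shows that the two theories also agree as $\gamma\to0$ with $\gamma t$ fixed. At a fixed stepsize they differ in three ways.

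First, the diffusion matrix of homogenized SGD is a scalar multiple of the covariance, so error at one frequency feeds the others. In (1.4) with $w=0$, a band that starts without error never acquires any.

Second, the risk differs even for a white signal, at every $\gamma\in(0,2)$. With $w=0$ and isotropic error, the Volterra equation of [CP23] gives $\frac12e^{-\gamma(2-\gamma)t}$. The true limit $\frac12\Phi(\gamma,t)$ is strictly smaller for small $t>0$, by part 3.

Third, the denominator in (1.5) can change the order of the convergence rate $\rho=\liminf_{t\to\infty}-\frac1t\log\Psi(t)$.

**Corollary 1.7.** *Under Assumptions 1.1–1.4, let $w=0$, $\mu=d\lambda\,d\omega$ and $s_*=\min S>0$. Put $\varepsilon_*=\min_\omega\varepsilon(z_\gamma(\omega))$.*

1. *We have $c\,\varepsilon_*\le\rho\le-\log(1-\varepsilon_*)$.*
2. *Suppose $S\le\Lambda$ and $(2\operatorname{Im}S_+)^2\le\Lambda S$. Then $\gamma=2-\sqrt{s_*}$ gives $\rho\ge c\sqrt{s_*}/(4\Lambda)$.*
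3. *If the samples are replaced by independent copies of $(\mathbf a_0,b_0)$, then for every $\gamma\in(0,2)$ the curve $\liminf_d\mathbb E\mathscr P(\mathbf x_{\lfloor td\rfloor})$ has rate at most $4s_*$.*

For a first-order moving average, $S=1+2c_1\cos\omega$ with $|c_1|<\frac12$, and part 2 applies with $\Lambda=2$. The condition number $\kappa=\max S/\min S$ satisfies $1\le\kappa s_*\le2$. So plain SGD on the sliding window has rate at least of order $\kappa^{-1/2}$, while on independent windows its rate is at most $8/\kappa$.

**Discussion.** High-dimensional limits of SGD for independent or resampled data include [CP23, PPAP22, FW26]. For dependent data, [NWB+20, SZZ26] give error bounds rather than limiting curves at stepsize $\gamma/d$.

For the LMS filter, Mazo [Ma79] justified the independence theory for small steps at fixed $d$, and [GLW97] treats stability in that regime. Douglas and Pan [DP95] compute exact moments by a linear system whose size grows rapidly with $d$. The closest predecessor is Butterweck's wave theory of long filters [Bu01, Bu11]. By non-rigorous arguments, it proposes that frequencies evolve separately, and that the stationary error has the spectrum of the noise. Theorems 1.5 and 1.6 establish this picture under our assumptions and determine the transient, which is not a pure exponential. We know of no earlier rigorous limit for this filter at fixed $\gamma$.

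Some of our tools are classical. The energy identity (2.2) is a matrix form of the one in [SR96]. Polytope volumes describe the moments of random Toeplitz matrices [BDJ06, HM05]. The mechanism in Corollary 1.7 is that of Young's successive over-relaxation [Yo54].

Theorem 1.5 holds at each fixed time and gives no error rate. Apart from (1.6), all long-time statements take $d\to\infty$ first. We have no closed form for $F$.

**Organization.** Section 2 reduces the results to three lemmas on the expansion of SGD in powers of the stepsize. Section 3 proves these lemmas.

## 2. Main argument of proof

We control the expansion only for small steps. To go further we allow $\gamma$ to be complex. The update is a contraction throughout $\mathbb D$, so both the limit and its exponential decay propagate from small steps to the whole disc.

Put $\mathbf m_k=\mathbf a_k/\sqrt d$ and $H_k=\mathbf m_k\mathbf m_k^T$. Let
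$$P_{n,k}=(I-\gamma H_n)\cdots(I-\gamma H_{k+1}),\qquad P=P(\gamma)=P_{n,0},$$
and let $B$ be the $d\times n$ matrix with columns $P_{n,k}\mathbf m_k$. With $\mathbf w=(w_1,\dots,w_n)$,
$$
\mathbf v_n=P\mathbf v+\gamma d^{-1/2}B\mathbf w. \tag{2.1}
$$
Telescoping $P_{n,k}P_{n,k}^*$ in $k$ gives
$$
I-PP^*=B\operatorname{diag}\big(2\operatorname{Re}\gamma-|\gamma|^2\|\mathbf m_k\|^2\big)B^*. \tag{2.2}
$$

By Assumption 1.1 and the formula for cumulants of products [Br81, §2.3], each cumulant of $\|\mathbf a_k\|^2$ is $O(d)$. Hence $\mathbb E(\|\mathbf m_k\|^2-1)^8=O(d^{-4})$, and the event
$$\mathcal E=\Big\{\max_{k\le n}\big|\|\mathbf m_k\|^2-1\big|\le d^{-1/4}\Big\}$$
has probability tending to one. On $\mathcal E$, for $\gamma$ in a compact subset of $\mathbb D$ and large $d$, (2.2) gives, in operator norm,
$$
\|P\|\le1,\qquad\|B\|^2\le\frac{2}{\varepsilon(\gamma)},\qquad BB^*=\frac{I-PP^*}{\varepsilon(\gamma)}+O(d^{-1/4}). \tag{2.3}
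$$

Define $Y_0(k)=\mathbf v$ and
$$Y_p(k)=\sum_{1\le k_1<\dots<k_p\le k}H_{k_p}\cdots H_{k_1}\mathbf v,\qquad Y_p=Y_p(n).$$
Expand $P\mathbf v$, and group the terms of degree above $N$ by their $(N+1)$-st smallest time. This gives
$$
P\mathbf v=\sum_{p\le N}(-\gamma)^pY_p+(-\gamma)^{N+1}B\,\Xi_N,\qquad\Xi_N=\big(\mathbf m_k\cdot Y_N(k-1)\big)_{k\le n}. \tag{2.4}
$$

Let $J_\ell$ be the truncated shift, $(J_\ell\mathbf y)(j)=\mathbf y(j-\ell)$, in whichever dimension is needed. For real $\mathbf y$ we have $\mathbf y^TJ_\ell\mathbf y=\int e^{\mathrm i\ell\omega}|\hat{\mathbf y}|^2d\omega$.

The first lemma controls the series.

**Lemma 2.1.** *We have $V_{p,q}(t,\lambda)\le te^{2(p+q+1)\sqrt t}$. For small $t$ the series (1.2) converges absolutely on $\{|z|,|z'|\le2\}$, and uniformly for $z\in\mathbb D$,*
$$\int_0^1\mathcal F(z,\bar z;t,\lambda)\,d\lambda=1-\varepsilon t+\tfrac12\varepsilon^2t^2-\tfrac13\varepsilon^3t^3+O(t^4),\qquad\varepsilon=\varepsilon(z).$$

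In particular, for fixed $\ell$ the function
$$
G(\gamma,\gamma')=\int e^{\mathrm i\ell\omega}\,\mathcal F\big(z_\gamma(\omega),z_{\gamma'}(-\omega);t,\lambda\big)\,\mu(d\lambda,d\omega)
$$
is holomorphic near the origin. The second lemma identifies its Taylor coefficients.

**Lemma 2.2.** *Under Assumptions 1.1 and 1.3, let $n/d\to t$. Then $Y_q^TJ_\ell Y_p$ converges in probability to the coefficient of $(-\gamma)^p(-\gamma')^q$ in $G$. Moreover $\limsup_d\mathbb E\|\Xi_N\|^2\le C^{N+1}$, where $C$ depends only on $t$ and the signal.*

The third lemma is a small-step estimate valid for all times.

**Lemma 2.3.** *Let the $u_k$ be independent uniform signs. There are absolute $c,C>0$ such that for all $d,n$, all unit $\mathbf v\in\mathbb R^d$ and all complex $|z|\le c$,*
$$\Big|\,|1-z/d|^{-2n}\,\mathbb E\|P(z)\mathbf v\|^2-1\Big|\le e^{C|z|^2(n/d+1)}-1 .$$

**Proof of Theorem 1.5.** Let $G_d(\gamma,\gamma')=(P(\gamma')\mathbf v)^TJ_\ell P(\gamma)\mathbf v$, a random polynomial.

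*Step 1: small steps.* Fix small real $\gamma,\gamma'>0$. By (2.3) and Lemma 2.2, the remainder in (2.4) has limiting mean square on $\mathcal E$ at most $2(C\gamma^2)^{N+1}/\varepsilon(\gamma)$. Let $d\to\infty$ and then $N\to\infty$. We find $\delta>0$ such that
$$
G_d(\gamma,\gamma')\to G(\gamma,\gamma')\quad\text{in probability, for all }(\gamma,\gamma')\in(0,\delta)^2. \tag{2.5}
$$

*Step 2: continuation of $\mathcal F$.* Apply (2.5) to independent signs, with $\ell=0$ and $\mathbf v$ the basis vector $\mathbf e_{\lfloor\lambda d\rfloor}$. Here $z_\gamma=\gamma$ and $\mu=\delta_\lambda\otimes d\omega$, so $G=\mathcal F$. Since $\|\mathbf m_k\|=1$, the polynomials $G_d$ are bounded by $1$ on $\mathbb D^2$.

A holomorphic function on $\mathbb D^2$ is determined by its values on $(0,\delta)^2$. By Montel's theorem, $\mathbb EG_d$ therefore converges on $\mathbb D^2$ to an analytic continuation of $\mathcal F$. This proves (a), and shows that for independent signs
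$$
F(z,t,\lambda)=\lim_{d\to\infty}\mathbb E\|P(z)\mathbf e_{\lfloor\lambda d\rfloor}\|^2,\qquad z\in\mathbb D. \tag{2.6}
$$

*Step 3: all steps.* Return to a general signal. By (a) and the remark after (1.3), $G$ is bounded and holomorphic on $\mathbb D^2$. Every subsequence of dimensions has a further subsequence along which, almost surely, $\mathcal E$ holds eventually and (2.5) holds at all rational points. By (2.3), Montel's theorem gives $G_d\to G$ on $\mathbb D^2$ along it. Since $z_\gamma(-\omega)=\overline{z_\gamma(\omega)}$ for real $\gamma$, we obtain for $\gamma\in(0,2)$
$$
(P\mathbf v)^TJ_\ell P\mathbf v\to\int e^{\mathrm i\ell\omega}F(z_\gamma(\omega),t,\lambda)\,d\mu\quad\text{in probability}. \tag{2.7}
$$
Apply this to $\mathbf e_{\lfloor\lambda d\rfloor}$ and integrate in $\lambda$, using bounded convergence on $\mathcal E$. Together with (2.3), this gives
$$
\frac{\gamma^2}{d}\operatorname{tr}(J_\ell BB^T)\to\frac{\gamma}{2-\gamma}\int e^{\mathrm i\ell\omega}\big(1-\Phi(z_\gamma(\omega),t)\big)\,d\omega. \tag{2.8}
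$$

*Step 4: noise.* Condition on $u$, work on $\mathcal E$, and insert (2.1) in $\mathbf v_n^TJ_\ell\mathbf v_n$. The cross terms have mean zero and variance $O(1/d)$. Assumption 1.2 gives $\operatorname{Var}(\mathbf w^TM\mathbf w)\le C\|M\|_{HS}^2$ for every matrix $M$, so the term quadratic in $\mathbf w$ also has variance $O(1/d)$. Its conditional mean is
$$
\sum_{h\in\mathbb Z}\mathbb E[w_0w_h]\,\frac{\gamma^2}{d}\operatorname{tr}(J_\ell BJ_hB^T). \tag{2.9}
$$

We claim that $B$ nearly commutes with shifts. Let $A$ have rows $\mathbf m_k^T$, let $L$ be the strictly lower triangular part of $AA^T$, and put $D=(I+\gamma L)^{-1}$. Telescoping gives $P_{n,k}=I-\gamma\sum_{l>k}P_{n,l}H_l$. Applying this to $\mathbf m_k$ yields $B=A^T-\gamma BL$, so $B=A^TD$. The symmetric part of $I+\gamma L$ is at least $1-\frac\gamma2\max_k\|\mathbf m_k\|^2$, so $\|D\|=O(1)$. Now
$$
BJ_1-J_1B=(A^TJ_1-J_1A^T)D-\gamma B\,(LJ_1-J_1L)\,D .
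$$
Since $A$ is Toeplitz, the first commutator is supported on one row and one column. The $(k,l)$ entry of the second is
$$\mathbf 1_{\{k>l+1\}}\,(u_ku_{l+1}-u_{k-d}u_{l+1-d})/d .$$
Both therefore have Hilbert–Schmidt norm bounded in probability.

For fixed $h,h'$, the matrix $J_hJ_{h'}-J_{h+h'}$ has bounded rank and norm. It follows that $\|J_\ell BJ_h-J_{\ell+h}B\|_{HS}$ is bounded in probability for each $h\in\mathbb Z$. By (2.8) and dominated convergence in $h$, (2.9) converges to the second term of (1.4) with $f=e^{\mathrm i\ell\omega}$.

With (2.7), this proves (1.4) for trigonometric polynomials. The case $f=1$ and uniform approximation give it for continuous $f$. ∎

**Proof of Theorem 1.6.** Part 3 is Lemma 2.1, and part 2 follows from Lemma 2.3 and (2.6). For the rest, take independent signs. The AM–GM inequality gives
$$\tfrac1d\|P(z)\|_{HS}^2\ge|\det P(z)|^{2/d}=|1-z|^{2n/d},$$
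which proves the lower bound in part 1.

For a unit vector $\mathbf v$, let $U(z)=\log\mathbb E\|P(z)\mathbf v\|^2$. This is the logarithm of a finite sum of squared moduli of polynomials, so it is subharmonic. It is nonpositive on $\overline{\mathbb D}$. By Lemma 2.3 there is an absolute $\delta\in(0,\frac14)$ with
$$U(z)\le-(\delta n/d-1)_+\qquad\text{for }|z-2\delta|\le\delta .$$

Put $a=1-2\delta$ and $\psi(z)=\frac{(1-z)-a}{1-a(1-z)}$. This maps $\mathbb D$ conformally onto the unit disc, with $\psi(2\delta)=0$ and
$$1-|\psi(z)|^2=\frac{(1-a^2)\,\varepsilon(z)}{|1-a(1-z)|^2}\ge\frac{\delta}{2}\,\varepsilon(z).$$
Choose an absolute $r_0\in(0,1)$ with $\{|\psi|\le r_0\}\subset\{|z-2\delta|\le\delta\}$. The maximum principle on $\{r_0<|\psi|<1\}$ gives, throughout $\mathbb D$,
$$
U(z)\le-(\delta n/d-1)_+\min\Big\{1,\frac{\log|\psi(z)|}{\log r_0}\Big\}\le-c'\varepsilon(z)\,(\delta n/d-1)_+,
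$$
for an absolute $c'\in(0,1]$. Hence $U(z)\le1-c'\delta\,\varepsilon(z)\,n/d$. For real $z$ this is (1.6). With (2.6) it completes part 1. ∎

**Proof of Corollary 1.7.** Here $\Psi(t)=\frac12\int S\,\Phi(z_\gamma,t)\,d\omega$. Part 1 follows from Theorem 1.6 and the continuity of $z_\gamma$.

For part 2, note that $s_*\le1\le\Lambda$ and $1\le\gamma<2$. Then
$$
4|1+\gamma S_+|^2=(2-\gamma+\gamma S)^2+\gamma^2(2\operatorname{Im}S_+)^2\le2s_*+8S^2+4\Lambda S\le14\Lambda S .
$$
So (1.5) gives $\varepsilon_*\ge\sqrt{s_*}/(4\Lambda)$.

For part 3, let $K=\sum_hc_hJ_h$ be the covariance. Independence gives $\mathbb E\mathbf v_n=(I-\gamma K/d)^n\mathbf v$. Under Assumption 1.3 the mass of $\mathbf v$ within any fixed distance of the ends vanishes, so $\mathbf v^TK^m\mathbf v\to\int S^md\omega$ for every $m$. Jensen's inequality and polynomial approximation give
$$\liminf_d\mathbb E\mathscr P(\mathbf x_{\lfloor td\rfloor})\ge\tfrac12\int Se^{-2\gamma tS}d\omega .$$
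The right side has rate $2\gamma s_*\le4s_*$. ∎

## 3. Controlling the expansion

### 3.1. Volumes of the polytopes

**Proof of Lemma 2.1.** Read indices cyclically modulo $r=p+q+1$, and put $\pi(s)=\sigma(s+1)$. Since $\lambda_r=\lambda$, (1.1) gives, for every $s$,
$$
g_s:=t_{s+1}-t_s=y_{\pi(s)}-y_s,\qquad\lambda_{\pi(s)}-\lambda_s=t_{\pi(s)}-t_{s+1}. \tag{3.1}
$$
So the gaps $g_s$ sum to zero over each cycle of $\pi$. The ties are the fixed points of $\pi$ other than $r$.

Suppose $\pi$ has $r-\nu$ cycles. Choose a leader in each cycle, with $r$ leading its own. We use the following $r$ coordinates:

- the peak time $\tau=t_{p+1}$;
- the $\nu$ gaps $g_s$ at non-leaders;
- the positions $\lambda_s$ at leaders other than $r$.

These determine all the gaps, then all the times, then $y_s=t_s-\lambda_s$ at the leaders, and finally every $y_s$ by (3.1). The change of variables and its inverse have integer linear parts, so the Jacobian is $1$.

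On the polytope, $g_1,\dots,g_p$ are positive with sum at most $t$. The same holds for $-g_{p+1},\dots,-g_{p+q}$. If these two groups contain $\nu_1$ and $\nu_2$ non-leaders, the volume is at most
$$t\,\frac{t^{\nu_1}}{\nu_1!}\,\frac{t^{\nu_2}}{\nu_2!}\le t\,\frac{(2t)^\nu}{\nu!}.$$
The number of permutations with $r-\nu$ cycles is the $\nu$-th elementary symmetric polynomial in $1,\dots,r-1$. This is at most $(r^2/2)^\nu/\nu!$. Therefore
$$
V_{p,q}\le t\sum_\nu\frac{(r^2t)^\nu}{(\nu!)^2}\le te^{2r\sqrt t}.
$$

Without ties, $\nu\ge(r-1)/2$. So for $t\le1$ the permutations with $\nu\ge3$ contribute at most $t^{1+\max\{3,(r-1)/2\}}e^{2r}$ to $V_{p,q}$. For small $t$ and $|z|,|z'|\le2$, they contribute an absolutely convergent $O(t^4)$ to (1.2).

It remains to list the permutations with $\nu\le2$. Mark the indices $1,\dots,p$ by $\uparrow$, the next $q$ by $\downarrow$, and $r$ by $*$. A cycle without $*$ must contain both arrows, or the polytope is empty. Ignore for now the constraints on non-leading positions. At fixed $\tau$, the contributions to $\sum(-z)^p(-\bar z)^qV_{p,q}$ are as follows.

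| Nontrivial cycles | Permutations | Volume of each | Contribution |
|---|---|---|---|
| none | 1 | $1$ | $1$ |
| $(*\uparrow)$ † | 1 | $\tau$ | $-z\tau$ |
| $(\uparrow\downarrow)$ | 1 | $\tau$ | $z\bar z\,\tau$ |
| $(*\uparrow\uparrow)$ † | 2 | $\tau^2/2$ | $z^2\tau^2$ |
| $(*\uparrow\downarrow)$ | 2 | $\tau^2$ | $2z\bar z\,\tau^2$ |
| $(\uparrow\uparrow\downarrow)$ † | 2 | $\tau^2/2$ | $-z^2\bar z\,\tau^2$ |
| $(*\uparrow)(\uparrow\downarrow)$ † | 2 | $\tau^2/2$ | $-z^2\bar z\,\tau^2$ |
| $(\uparrow\downarrow)(\uparrow\downarrow)$ | 2 | $\tau^2/2$ | $z^2\bar z^2\tau^2$ |

Each row marked † also occurs with the arrows exchanged, and then contributes the complex conjugate. Since $\varepsilon=z+\bar z-z\bar z$, the total is $1-\varepsilon\tau+\varepsilon^2\tau^2$.

In the first three rows, (3.1) shows that positions are constant along cycles, so the ignored constraints are redundant. In the other rows, positions vary by at most $2t$ along a cycle. The ignored constraints then matter only when $\lambda$ or a leading position is within $2t$ of $\{0,1\}$. After integrating in $\tau$ and $\lambda$, they contribute $O(t^4)$. Integrating the total over $\tau\in(0,t)$ and substituting in (1.2) finishes the proof. ∎

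### 3.2. Limits of the coefficients

**Proof of Lemma 2.2.** *Step 1: an estimate on the initial error.* Let
$$R(h)=\max_I\Big|\sum_{j\in I}\mathbf v(j)\mathbf v(j+h)\Big|,$$
where the maximum is over intervals. Then $R\le1$, and $R(h)=0$ for $|h|\ge d$. We claim that
$$
\sum_hR(h)=o(d). \tag{3.2}
$$
Given $\delta>0$, split the taps greedily into $O(1/\delta)$ intervals $I'$, each of which is a singleton or has $\sum_{I'}\mathbf v(j)^2\le\delta$. By Cauchy–Schwarz,
$$R(h)\le2\sqrt\delta+\sum_{I'}\Big|\sum_{j\in I'}\mathbf v(j)\mathbf v(j+h)\Big|.$$
By Parseval, each inner sum has squared $\ell^2$ norm in $h$ at most $\sup|\hat{\mathbf v}|^2=o(d)$. Its $\ell^1$ norm is therefore $o(d)$. Letting $\delta\to0$ proves (3.2).

*Step 2: the expansion.* The case $p=q=0$ is Assumption 1.3, so let $r=p+q\ge1$. Write out $Y_q^TJ_\ell Y_p$ as a sum over paths of taps, reading $Y_q$ backwards. The times satisfy
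$$
k_1<\dots<k_p,\qquad k_{p+1}>\dots>k_r. \tag{3.3}
$$
The path starts at a tap $j$. The factor $H_{k_s}$ moves it from a tap $k_s-\alpha_s$ to a tap $k_s-\beta_s$, with weight $u_{\alpha_s}u_{\beta_s}/d$. After $p$ factors, $J_\ell$ adds $\ell$ to the tap.

Every tap and time equals $j$ plus a function of the *labels* $(\alpha,\beta)$. In particular $k_{s+1}-k_s=\alpha_{s+1}-\beta_s$ for $s\ne p$. Thus
$$
Y_q^TJ_\ell Y_p=d^{-r}\sum_{\alpha,\beta\in(-d,n]^r}\ \prod_{s=1}^ru_{\alpha_s}u_{\beta_s}\sum_{j\in I(\alpha,\beta)}\mathbf v(j)\mathbf v(j+h),\qquad h=\ell+\sum_s(\alpha_s-\beta_s). \tag{3.4}
$$
Here $I(\alpha,\beta)$ is the set of $j$ for which (3.3) holds and all taps and times are in range. It is an interval, so the inner sum is at most $R(h)$ in absolute value.

*Step 3: negligible terms and variance.* Expand the expectation of (3.4) in cumulants. This gives a sum over partitions of the $2r$ labels into blocks of size at least two. By Assumption 1.1, each block has one free location, with $O(d)$ values, and summable offsets. Partitions with fewer than $r$ blocks therefore contribute $O(1/d)$.

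The remaining partitions are pairings. If two $\alpha$'s or two $\beta$'s are paired, then moving their location by one changes $h$ by two. Summing over this location first gives $o(d)$, by (3.2), so these pairings contribute $o(1)$.

The variance of (3.4) is a sum over partitions of the labels of two copies in which some block meets both copies. Again only pairings can contribute. Moving the location of a pair that joins the copies changes the first copy's $h$ by one. Bound the second copy's $R$ by $1$ and use (3.2). This shows that the variance is $o(1)$.

*Step 4: the surviving pairings.* These have $\alpha_s=\beta_{\sigma(s)}+\delta_s$ for a permutation $\sigma$ and offsets $\delta_s\in\mathbb Z$, with weight $\prod_sc_{\delta_s}$. By dominated convergence we may fix the offsets. Then $h=\ell+\sum_s\delta_s$ is fixed.

Put $y=\beta/d$ and $\lambda=j/d$. Up to $O(1/d)$, the rescaled taps and times are the functions (1.1). Each $t_s$ is a nonconstant affine function of $y$, since its coefficients sum to one. Each $\lambda_s$ is nonconstant or identically $\lambda$. Each $t_{s+1}-t_s$ is nonconstant unless $s$ is a tie. At a tie, (3.3) requires $\delta_{s+1}>0$ if $s<p$, requires $\delta_{s+1}<0$ if $s>p$, and imposes nothing if $s=p$.

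Suppose these sign conditions hold and $j/d\to\lambda\in(0,1)$. Then $d^{-r}$ times the number of admissible $\beta$ converges to the volume $V_\sigma(t,\lambda)$ defined by the remaining constraints. This holds along every such sequence $j$, so the convergence is locally uniform and $V_\sigma$ is continuous in $\lambda$.

Since $\mu$ has no mass at the ends, Assumption 1.3 now evaluates the sum over $j$ as $\int e^{\mathrm ih\omega}V_\sigma\,d\mu$. Summing over the offsets gives
$$
\lim_{d\to\infty}\mathbb E\,Y_q^TJ_\ell Y_p=\sum_\sigma\int e^{\mathrm i\ell\omega}\,S^{\,r-a-b}\,S_+^{\,a}\,\overline{S_+}^{\,b}\;V_\sigma(t,\lambda)\,d\mu, \tag{3.5}
$$
where $a$ and $b$ count the ties below and above $p$.

*Step 5: removing the ties.* If $s$ is a tie, then among the functions (1.1) only $\lambda_s$ depends on $y_s$. Integrating out $y_s$ gives a factor $1$. Deleting the paired labels $\beta_s,\alpha_{s+1}$ merges the times $s$ and $s+1$ and leaves the other ties unchanged. So the permutations with a prescribed set of ties correspond bijectively, with equal volumes, to the permutations without ties of the merged list.

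Fix the ties other than $p$, and put $p'=p-a$ and $q'=q-b$. The two middle times are increasing, decreasing or tied. Hence the sum of the volumes is
$$W_{p',q'}=V_{p',q'-1}+V_{p'-1,q'}+V_{p'-1,q'-1},$$
where terms with a negative index are zero. This formula also covers $p=0$ or $q=0$. With $W_{0,0}=1$, (1.2) reads $\mathcal F=\sum(-z)^{p'}(-z')^{q'}W_{p',q'}$.

For $p\ge1$ there are $\binom{p-1}{p'-1}$ ways to place the ties below $p$, and likewise above. By (1.3), for $p'\ge1$,
$$
(-z_\gamma)^{p'}=\sum_{p\ge p'}(-\gamma)^p\binom{p-1}{p'-1}S^{p'}S_+^{\,p-p'} .
$$
Hence (3.5) is the stated coefficient of $G$.

Finally, $\|\Xi_N\|^2$ has the form (3.4) with $\ell=0$, $r=2N+1$ and the ordering $k_1<\dots<k_{N+1}>\dots>k_r$. The same argument applies. There are at most $2^r$ sets of ties, and for each set the volumes sum to some $V_{p',q'}$ with $p'+q'<r$. Lemma 2.1 gives
$$\limsup_d\mathbb E\|\Xi_N\|^2\le t\Big(2e^{2\sqrt t}\sum_j|c_j|\Big)^{2N+1}.$$
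∎

### 3.3. Small steps over long times

**Proof of Lemma 2.3.** We dominate the matrix product by a product of scalar random variables. Let $\tilde H_k=H_k-I/d$, which is $H_k$ with its diagonal removed. With $\zeta=z/(1-z/d)$,
$$P(z)=(1-z/d)^n\tilde P,\qquad\tilde P=(I-\zeta\tilde H_n)\cdots(I-\zeta\tilde H_1).$$
For $|z|\le\frac12$ we have $|\zeta|\le2|z|$.

Divide time into the blocks $((i-1)d,id]$, for $1\le i\le\lceil n/d\rceil$. Expand $\tilde P\mathbf v$ over paths as in (3.4). A term is determined by its starting tap and by the ordered list of labels it uses in each block. If it uses $p\ge1$ factors in block $i$, their labels lie in $\mathcal I_i=((i-2)d,id]$ and satisfy
$$
\alpha_s\ne\beta_s,\qquad\alpha_{s+1}>\beta_s,\qquad\sum_{s<p}(\alpha_{s+1}-\beta_s)\le d. \tag{3.6}
$$
Define
$$
\xi_i=\frac1{\sqrt d}\sum_{\alpha\in\mathcal I_i}u_\alpha,\qquad Q_{i,p}=\frac1d\sum_{\substack{\alpha,\beta\in\mathcal I_i\\ \alpha>\beta}}e^{-p(\alpha-\beta)/d}u_\alpha u_\beta,
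$$
$$
X_i=1+|\zeta|(\xi_i^2-2)+\sum_{p=2}^d(e|\zeta|)^p\,\xi_i^2\,Q_{i,p}^{\,p-1}.
$$

Since $\xi_i^2-2=d^{-1}\sum_{\alpha\ne\beta}u_\alpha u_\beta$, the polynomial $X_i$ has nonnegative coefficients. Each list satisfying (3.6) occurs in its expansion with coefficient at least $(|\zeta|/d)^p$. To see this for $p\ge2$, take $u_{\alpha_1}u_{\beta_p}$ from $\xi_i^2$, and take $u_{\alpha_{s+1}}u_{\beta_s}$ from the $s$-th copy of $Q_{i,p}$.

In $\mathbb E\|\tilde P\mathbf v\|^2$, fix the label lists of both paths. The paths end at the same tap, so their starting taps differ by a fixed amount. The sum over starting taps is then at most $1$ in absolute value, by Cauchy–Schwarz. Every monomial in independent signs has nonnegative expectation, and the pair of empty lists contributes exactly $1$. Hence
$$
\big|\mathbb E\|\tilde P\mathbf v\|^2-1\big|\le\mathbb E\prod_iX_i^2-1. \tag{3.7}
$$

We use the Hanson–Wright inequality [RV13] in moment form. For a vector $\mathbf u$ of independent signs, a matrix $M$ with zero diagonal and $m\ge1$,
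$$\|\mathbf u^TM\mathbf u\|_{L^m}\le C\big(\sqrt m\,\|M\|_{HS}+m\|M\|\big).$$
The matrix of $Q_{i,p}$ has row and column sums at most $1/p$, and hence norm at most $1/p$. Its squared Hilbert–Schmidt norm is also at most $1/p$. So $\|Q_{i,p}\|_{L^{8p}}\le C$, and Hölder's inequality gives $\|\xi_i^2Q_{i,p}^{p-1}\|_{L^4}\le C^p$.

Also $\mathbb E\xi_i^2=2$. For $|z|$ below an absolute constant we therefore have $\|X_i-1\|_{L^4}\le C|z|$ and $|\mathbb EX_i-1|\le C|z|^2$. It follows that $\mathbb EX_i^4\le1+C|z|^2$.

The sets $\mathcal I_i$ with $i$ of a given parity are disjoint, so the corresponding $X_i$ are independent. By Cauchy–Schwarz,
$$
\mathbb E\prod_iX_i^2\le\Big(\mathbb E\prod_{i\text{ odd}}X_i^4\Big)^{1/2}\Big(\mathbb E\prod_{i\text{ even}}X_i^4\Big)^{1/2}\le e^{C|z|^2(n/d+1)} .
$$
With (3.7), this proves the lemma. ∎
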